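\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\renewcommand{\qed}{\hfill\rule{2mm}{2mm}}
\numberwithin{equation}{section}

\begin{document}

\title{Closed-Form Prices for Target Profits in Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A provider with fixed service qualities wants each quality to earn a target profit and to be a best choice for a whole interval of user demands. Ganesan (2021) showed by induction that this is possible under single crossing, provided that the lowest user can pay the first cost and target, marginal budgets dominate marginal costs, and the demand range is wide enough. We give a short direct proof under the same hypotheses. The intervals are placed side by side at the top of the demand range and priced by the classical upgrade rule. One identity then gives all the user constraints, and one inequality gives all the profit targets. For given interval lengths, this menu meets the targets whenever any menu does. The same rule also proves Ganesan's companion theorem for fixed user types with concave budgets and convex costs and targets.
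\end{abstract}

\noindent\textbf{Key words:} Target profits, single crossing, upgrade pricing.

\section{Introduction}\label{intro}

A seller who cannot observe the types of its customers can offer a menu of qualities and prices and let them choose. When the distribution of types is unknown, expected profit is not available as a design criterion. Ganesan~\cite{gan} proposed asking instead that every item on the menu earn a prescribed profit.

The main result of that paper, \cite[Theorem~2]{gan}, concerns predetermined qualities. It gives conditions under which the targets can be met while each quality is affordable and optimal for all users in a demand interval of prescribed length. Our purpose is to give a simpler proof of this result.

\subsection*{Related Work}

The proof in~\cite{gan}, which is the only earlier one we know, adapts an induction of Gao, Wang, Xu and Zhang~\cite{gao}. It strengthens incentive compatibility so as to compare savings at two different demands, and it adds an auxiliary profit constraint. Each step derives an upper and a lower bound for the next price, reconciles them through a double integral, and verifies the constraints again for the enlarged menu.

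The pricing rule that we use is classical. Each increment of quality is sold at its value to the lowest type meant to buy it. This idea belongs to the theory of Mussa and Rosen~\cite{mussa} and Itoh~\cite{itoh}, and it underlies Wilson's demand profile method~\cite{wilson} and the upgrades approach of Johnson and Myatt~\cite{jm}. For finitely many given types with linear valuations, the rule appears in Duan, Gao and Huang~\cite[Proposition~3]{duan} and in Devanur, Hartline and Yan~\cite[Lemma~3.1]{dhy}. The latter check incentives by a telescoping sum and obtain maximality of the prices from adjacent constraints. We use both of these standard arguments and write them out in full.

\subsection*{Our contributions}

What we add is a choice of cutoff demands, and a profit estimate, with which the upgrade rule proves Ganesan's theorem directly (Theorem~\ref{main}). The proof needs no induction on menus, no strengthened or auxiliary constraints and no integrals. The menu is explicit and depends on neither the costs nor the targets.

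The same menu gives a necessary and sufficient condition for achievability in this single crossing model (Proposition~\ref{exact}). For completeness, we also derive from the upgrade rule the other theorem of~\cite{gan} (Theorem~\ref{types}) and the stronger inequalities carried by its induction (Proposition~\ref{strong}). The proof of Theorem~\ref{main} uses none of these three results.

Section~\ref{sec2} deals with fixed user types. Section~\ref{sec3} deals with fixed qualities and can be read on its own.

\section{Target profits with fixed user types}\label{sec2}

There are $L$ types of users, and type $i$ has budget $P_i(s)$ for quality $s\ge0$. Supplying quality $s$ costs $C(s)$, and the profit target is $B(s)$. Following~\cite{gan}, call $B$ \emph{achievable} if some qualities $0<s_1<\dots<s_L$ and prices $0<p_1<\dots<p_L$ satisfy, for all $k$ and $l$,
\begin{equation}\label{disc}
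P_k(s_k)\ge p_k\ge C(s_k)+B(s_k),\qquad P_k(s_k)-p_k\ge P_k(s_l)-p_l.
\end{equation}

\begin{Theorem}\label{types}
Let $C,B,P_1,\dots,P_L$ be differentiable, strictly increasing and zero at the origin. Assume that\\
$(a1)$ $C$ and $B$ are convex;\\
$(a2)$ each $P_i$ is concave, and $P_1'(s)<\dots<P_L'(s)$ for $s>0$;\\
$(a3)$ $P_1(x_1)\ge C(x_1)+B(x_1)$ for some $x_1>0$.\\
Then $B$ is achievable, using any qualities $0<s_1<\dots<s_L\le x_1$.
\end{Theorem}

This contains \cite[Theorem~1]{gan}. There the qualities are found by maximizing $P_i-C-B$, and it is also assumed that the budgets are strictly concave and that $P_L<C+B$ somewhere.

\subsection*{Proof of Theorem~\ref{types}}

Put $s_0:=0$ and $h_j(i):=P_i(s_j)-P_i(s_{j-1})$. These numbers are positive, and by $(a2)$ they increase with $i$. The prices $p_k:=\sum_{j\le k}h_j(j)$ are therefore positive and strictly increasing, and
\[
P_k(s_l)-p_l=\sum_{j\le l}\bigl(h_j(k)-h_j(j)\bigr).
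\]
The terms are nonnegative for $j\le k$ and nonpositive for $j>k$. So the sum is largest at $l=k$, and it is nonnegative there. Finally,
\[
p_k\ge\sum_{j\le k}h_j(1)=P_1(s_k)\ge C(s_k)+B(s_k),
\]
because the concave function $P_1-C-B$ is nonnegative at $0$ and at $x_1$. This proves~(\ref{disc}).\qed

\subsection*{Example}

As in~\cite{gan}, take $C(s)=D_cs$, $B=C/10$ and $P_i(s)=D_b\,i\log(1+s)$, with $10D_b>11D_c>0$. Every sufficiently small $x_1>0$ satisfies $(a3)$. The qualities $s_k=(1+x_1)^{k/L}-1$ then receive the prices $p_k=\frac{k(k+1)}{2L}D_b\log(1+x_1)$.

\section{Target profits with fixed qualities}\label{sec3}

Now the qualities $s_1<\dots<s_L$ in $[s_{low},s_{up}]$ are given, and demands range over $I:=[\theta_{low},\theta_{up}]$. A user of demand $\theta$ has budget $F(\theta,s)$ for quality $s$, and the cost $C(s)\ge0$ is differentiable. Our standing assumption is that the partial derivatives $F_\theta$, $F_s$ and $F_{\theta s}$ are continuous and positive on $I\times[s_{low},s_{up}]$. Positivity of $F_{\theta s}$ is the single crossing condition. The further monotonicity of the derivatives assumed in~\cite{gan} will not be needed.

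Fix targets $0<b_1<\dots<b_L$ and margins $0<m_1<\dots<m_L$. A \emph{menu} consists of nominal demands $\theta_1<\dots<\theta_L$ and prices $0<p_1<\dots<p_L$. It \emph{achieves} $(\mathbf b,\mathbf m)$ if, for every $k$, the interval $I_k:=[\theta_k-m_k,\theta_k+m_k]$ lies in $I$ and
\begin{align}
F(\theta,s_k)-p_k&\ge0 &&\text{for all }\theta\in I_k,\label{ir}\\
F(\theta,s_k)-p_k&\ge F(\theta,s_l)-p_l &&\text{for all }\theta\in I_k\text{ and all }l,\label{ic}\\
p_k&\ge C(s_k)+b_k.\label{profit}
\end{align}
These are individual rationality, incentive compatibility and the profit target. The definition is that of~\cite{gan}, where $I_k\subseteq I$ is implicit because $F(\cdot,s)$ is supported on $I$ and prices are positive.

Let $\Delta_1:=m_1$, and for $2\le j\le L$ let
\[
\epsilon_j:=\sup_{\theta\in I}F_\theta(\theta,s_{j-1}),\qquad
\delta_j:=\inf_{\theta\in I}\bigl(F_\theta(\theta,s_j)-F_\theta(\theta,s_{j-1})\bigr),
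\]
\begin{equation}\label{Delta}
\Delta_j:=(m_j+m_{j-1})\Bigl(1+\frac{2\epsilon_j}{\delta_j}\Bigr)+\frac{b_j-b_{j-1}}{\delta_j}.
\end{equation}
Both $\epsilon_j$ and $\delta_j$ are positive, being extreme values of positive continuous functions on $I$. The value of the $j$th \emph{upgrade} to a user of demand $\theta$ is
\[
g_1(\theta):=F(\theta,s_1),\qquad g_j(\theta):=F(\theta,s_j)-F(\theta,s_{j-1})\quad(j\ge2).
\]
Each $g_j$ is strictly increasing, since $g_1'>0$ and $g_j'\ge\delta_j$ for $j\ge2$.

Here is \cite[Theorem~2]{gan}, with our menu added to the statement.\footnote{The statement in~\cite{gan} has $P(\theta_{low},s_1)$, a misprint for the $F(\theta_{low},s_1)$ used in its proof.}

\begin{Theorem}\label{main}
Suppose that
\begin{equation}\label{budget}
F(\theta_{low},s_1)\ge C(s_1)+b_1,\qquad \inf_{\theta\in I}F_s(\theta,s)\ge C'(s)\ \text{ for all }s,
\end{equation}
and that
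\begin{equation}\label{range}
\sum_{j=1}^L\Delta_j+m_L<\theta_{up}-\theta_{low}.
\end{equation}
Then $(\mathbf b,\mathbf m)$ is achieved by the menu
\begin{equation}\label{menu}
\theta_k:=t_k+m_k,\quad p_k:=\sum_{j=1}^k g_j(t_j),\quad\text{where}\quad t_k:=\theta_{up}-2\sum_{j=k}^Lm_j.
\end{equation}
\end{Theorem}

With $t_{L+1}:=\theta_{up}$ we have $I_k=[t_k,t_{k+1}]$. Thus the intervals lie side by side at the top of $I$, and the $j$th upgrade is sold at its value to the user at the \emph{cutoff} $t_j$. The next result shows that this choice loses nothing.

\begin{Proposition}\label{exact}
Under the standing assumptions alone, without~(\ref{budget}) or~(\ref{range}), the pair $(\mathbf b,\mathbf m)$ is achievable if and only if $t_1\ge\theta_{low}$ and the prices in~(\ref{menu}) satisfy $p_k\ge C(s_k)+b_k$ for all $k$.
\end{Proposition}

\subsection*{Example}

The linear model of~\cite{gan} has $s_k=k\delta$, $b_k=bs_k$, $m_k=ms_k$, $C(s)=D_cs$ and $F(\theta,s)=D_p\theta s$, with positive constants and positive demands. Here $t_1=\theta_{up}-m\delta L(L+1)$, and the ratio $p_k/s_k=D_p(t_1+\dots+t_k)/k$ is smallest at $k=1$. By Proposition~\ref{exact}, the pair is achievable exactly when
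\[
m\delta L(L+1)\le\theta_{up}-\max\Bigl\{\theta_{low},\frac{D_c+b}{D_p}\Bigr\}.
\]
The coefficient of $m\delta$ is quadratic in $L$, whereas in the sufficient condition~(\ref{range}) it is $\sum_{j\le L}(2j-1)^2+L=(4L^3+2L)/3$.

\subsection*{Proof of Theorem~\ref{main}}

\emph{The intervals fit.} Discard the terms containing $\epsilon_j$ from~(\ref{range}). The remaining margins add up to $2(m_1+\dots+m_L)=\theta_{up}-t_1$, so
\begin{equation}\label{room}
t_1-\theta_{low}>\sum_{j=2}^L\frac{b_j-b_{j-1}}{\delta_j}\ge0.
\end{equation}
Hence every $I_k=[t_k,t_{k+1}]$ lies in $I$.

\medskip\noindent
\emph{Users choose as intended.} For $\theta\in[t_k,t_{k+1}]$ and any $l$,
\begin{equation}\label{identity}
F(\theta,s_l)-p_l=\sum_{j=1}^l\bigl(g_j(\theta)-g_j(t_j)\bigr).
\end{equation}
As $g_j$ is increasing, the $j$th term is nonnegative for $j\le k$ and nonpositive for $j>k$. So the sum is largest at $l=k$, and it is nonnegative there. This gives~(\ref{ic}) and~(\ref{ir}).

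\medskip\noindent
\emph{The targets are met.} By~(\ref{budget}), we have $g_1(t_1)\ge C(s_1)+b_1$, and $F(\theta_{low},\cdot)-C$ is nondecreasing. For $j\ge2$, the bound $g_j'\ge\delta_j$ and~(\ref{room}) therefore give
\begin{align}
g_j(t_j)&\ge g_j(\theta_{low})+\delta_j(t_j-\theta_{low})\nonumber\\
&\ge\bigl(C(s_j)-C(s_{j-1})\bigr)+(b_j-b_{j-1}).\label{estimate}
\end{align}
Summing over $j\le k$ gives~(\ref{profit}). In particular $p_1>0$, and the prices increase strictly because $F_s>0$ makes $g_j$ positive for $j\ge2$.\qed

\subsection*{Proof of Proposition~\ref{exact}}

Suppose the two conditions hold. Then the intervals lie in $I$, and~(\ref{identity}) gives~(\ref{ir}) and~(\ref{ic}). The targets are met by assumption, and the prices are positive and strictly increasing as above.

Conversely, suppose a menu with intervals $[a_k,a_k+2m_k]\subseteq I$ and prices $q_k$ achieves $(\mathbf b,\mathbf m)$. For $k\ge2$, apply~(\ref{ic}) at the top of interval $k-1$ and at the bottom of interval $k$ to get
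\[
g_k(a_{k-1}+2m_{k-1})\le q_k-q_{k-1}\le g_k(a_k).
\]
Since $g_k$ is strictly increasing, $a_{k-1}+2m_{k-1}\le a_k$. Together with $a_L+2m_L\le\theta_{up}$, this gives $\theta_{low}\le a_k\le t_k$ for all $k$. Also $q_1\le g_1(a_1)$ by~(\ref{ir}). Hence
\[
C(s_k)+b_k\le q_k\le\sum_{j\le k}g_j(a_j)\le\sum_{j\le k}g_j(t_j)=p_k,
\]
as required.\qed

\subsection*{Other cutoffs}

The menu~(\ref{menu}) leaves demands below $t_1$ unserved and makes users at the cutoffs indifferent, both of which the definition allows. The induction in~\cite{gan} starts at $\theta_{low}$ and carries inequalities that go beyond the statement of its theorem. These too follow from the upgrade rule, with different cutoffs. Write $u_l(\theta):=F(\theta,s_l)-p_l$ and $\theta_k^{\pm}:=\theta_k\pm m_k$.

\begin{Proposition}\label{strong}
Let $f_k\ge b_{k+1}-b_k$ for $1\le k<L$, and replace $b_j-b_{j-1}$ by $f_{j-1}$ in~(\ref{Delta}). If~(\ref{budget}) and~(\ref{range}) hold with these $\Delta_j$, then $(\mathbf b,\mathbf m)$ is achieved by a menu with $\theta_k=\theta_{low}+\Delta_1+\dots+\Delta_k$ that also satisfies
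\[
u_k(\theta_k^-)\ge u_l(\theta_k^+)\quad(l<k),\qquad u_k(\theta_k^-)\ge u_l(\theta_k^+)+f_k\quad(l>k).
\]
\end{Proposition}

\subsection*{Proof of Proposition~\ref{strong}}

Keep $p_k:=\sum_{j\le k}g_j(t_j)$, but take $t_1:=\theta_{low}$, $t_{L+1}:=\theta_{up}$ and $t_j:=\theta_j^--2m_j\epsilon_j/\delta_j$ for $2\le j\le L$. For these $j$, the definition of $\Delta_j$ gives
\begin{equation}\label{gaps}
\delta_j(\theta_j^--t_j)=2m_j\epsilon_j,\qquad \delta_j(t_j-\theta_{j-1}^+)=2m_{j-1}\epsilon_j+f_{j-1}.
\end{equation}
Also $\theta_1^-=\theta_{low}$, and $\theta_L^+<\theta_{up}$ by~(\ref{range}). Thus $I_k\subseteq[t_k,t_{k+1}]$ and $\delta_j(t_j-\theta_{low})\ge b_j-b_{j-1}$. So~(\ref{identity}) and~(\ref{estimate}) apply as before, and the menu achieves $(\mathbf b,\mathbf m)$.

By the signs in~(\ref{identity}), $u_l(\theta_k^+)$ is nondecreasing in $l$ up to $k$ and nonincreasing afterwards. It therefore suffices to treat $l=k\pm1$. Use $u_j-u_{j-1}=g_j-g_j(t_j)$, $g_j'\ge\delta_j$ and $u_{j-1}'\le\epsilon_j$ together with~(\ref{gaps}). For $k>1$ and for $k<L$, respectively, we obtain
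\begin{align*}
u_k(\theta_k^-)&\ge u_{k-1}(\theta_k^-)+2m_k\epsilon_k\ge u_{k-1}(\theta_k^+),\\
u_k(\theta_k^-)&\ge u_k(\theta_k^+)-2m_k\epsilon_{k+1}\ge u_{k+1}(\theta_k^+)+f_k.
\end{align*}
This completes the proof.\qed

\section{Conclusion and future work}

Both achievability theorems of~\cite{gan} follow from pricing upgrades separately. With fixed qualities and single crossing, placing the demand intervals as high as possible maximizes all prices at once, so a single explicit menu decides achievability. The argument depends on all upgrades ranking the users in the same order. A natural next question is which targets can be met when demands have several dimensions and no such order exists.

\end{document}
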